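# Online Scaling of Geo-distributed NFV Service Chains with a Price-Independent Competitive Ratio

Claude

*Autonomous unpublished manuscript*

*Abstract*—A provider of virtual network functions (VNFs) must repeatedly decide how many instances of each of $M$ functions to run in each of $I$ datacenters, and how to route flows through them. Jia, Wu, Li, Le and Liu gave an online algorithm whose competitive ratio is $O(\log(MI))$ times a factor linear in three price ratios. We replace this dependence on prices by a dependence on the structure of the system. Let $L$ be the maximum chain length, $B$ the largest factor by which a flow's rate varies along its chain, and $\alpha$ the constant in the relaxed triangle inequality for delays. We give a randomized polynomial-time algorithm with ratio $O(\alpha L+\log(MI)\log(LIB))$ against an oblivious adversary, for arbitrary prices, capacities, traffic and horizons. A second variant has ratio $O(\alpha L\log I+LB^2+\log(MI)\log(2H))$, where $H\le I$ counts the orders of magnitude among capacities and bandwidth prices. Suppose that $\alpha$ and $L$ are bounded and $M\le I^{O(1)}$. Then the second ratio is the optimal $\Theta(\log I)$ for bounded $B$ and $H$, and the first is within $O(\log\log I)$ of optimal for $L\ge2$ and $B=I^{\Theta(1)}$.

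## I. INTRODUCTION

Network function virtualization (NFV) lets a provider run firewalls, proxies and other middleboxes on rented virtual machines. Each flow visits a prescribed sequence of these functions, its service chain, possibly in several datacenters. The provider pays for running instances, for launching them, for moving traffic, and for delay. It does not know future traffic or rental prices.

This paper studies the model of Jia *et al.* [1]. Their main result (Theorem 7 of the arXiv version) is the competitive ratio

$$[\log(1+MI/\epsilon)+2]\,(2+\phi_1+\phi_2+\phi_3).$$

Here $\epsilon$ is a small constant, and $\phi_1,\phi_2,\phi_3$ compare deployment, transfer and delay prices with running prices. Each is a maximum over all datacenters and time slots. A single very cheap rental offer therefore makes the guarantee arbitrarily weak.

Three obstacles stand in the way of a price-independent ratio. *First*, the rounded solution must be stable over an unbounded horizon, so changes in cheap instances must not keep triggering expensive launches. *Second*, capacities are hard constraints, which must hold for every traffic pattern. *Last*, consecutive functions in one datacenter exchange traffic for free, and rounding them separately loses this saving.

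Put $\Gamma=\min\{\log(MI),\,1+\phi_1\}$, with $L,B,\alpha,H$ as in the abstract. Our main result, Theorem 2, gives randomized polynomial-time algorithms whose ratios against an oblivious adversary are

$$O\big(\alpha L+\Gamma\log(LIB)\big)\qquad\text{and}\qquad O\big(\alpha L\log I+LB^2+\Gamma\log(2H)\big).$$

Unlike the ratio of [1], these involve $L$ and $B$. For bounded $\alpha,L,B$, both are never of larger order than the ratio of [1], and both remain $O(\log(MI)\log I)$ however large the $\phi$'s are. If $H$ is also bounded, the second is $O(\log(MI))$, so the factor $2+\phi_1+\phi_2+\phi_3$ disappears. Our contributions are as follows.

*First*, we give a fractional algorithm that solves one linear program per slot. It loses a logarithmic factor on the deployment cost only.

*Second*, we round each function by repeated random halving, with a repair rule that respects deployment prices. Running and deployment costs grow by a factor $O(\log(2H))$, and the resulting instances can always carry the traffic.

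*Third*, we round whole chains using one random multiplier per datacenter. This makes the dependence on $B$ logarithmic. Lower bounds show that some dependence on $B$ is unavoidable.

Sec. II reviews related work and Sec. III defines the model. Secs. IV and V present the fractional algorithm and its rounding. Sec. VI gives lower bounds and Sec. VII concludes.

## II. RELATED WORK

For a single datacenter with capacitated servers, Wang *et al.* [2] obtain ratio $e/(e-1)$ for one chain and $1+\phi_1$ for several. Luo and Wu [3] also treat several chains in one datacenter. Albers and Quedenfeld [4] scale $d$ server types for one stream of jobs with ratio $2d+1+\epsilon$. We know of no earlier price-independent polylogarithmic ratio for the geo-distributed model of [1], even for bounded $\alpha,L,B$.

Buchbinder, Chen and Naor [5] obtain logarithmic ratios for fractional covering with switching costs, and Shi *et al.* [6] add look-ahead. Bhattacharya *et al.* [7] allow arbitrary nonnegative coefficients. Our fractional algorithm uses the multiplicative update with an additive share from this line of work. Its logarithmic order is to be expected from [5], [7], and we give a direct proof of the form we need. The closest rounding result is by Buchbinder, Levin and Yang [8]. For uncapacitated facility location with unit switching costs, they lose a factor logarithmic in the aspect ratio of the metric.

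Our halving scheme is a dynamic version of the quasi-uniform sampling of Varadarajan [9] and Chan *et al.* [10], applied on the tree embedding of [11]. Fixing random thresholds in advance is standard in online rounding [12]. Sharing randomness to keep related objects together follows Kleinberg and Tardos [13], and our second-moment estimate is in the spirit of Garg *et al.* [14]. Our lower bounds for large $B$ are reductions to the online set cover bounds of Levin [15] and of Doron-Arad and Naor [16].

## III. PROBLEM MODEL

### A. The NFV System

There are $I\ge2$ datacenters, $M$ VNF types, $K$ flows and $T$ slots. A *site* is a pair $j=(m,i)$ of a type and a datacenter, and $n=MI$. An instance at site $j$ has capacity $b_j>0$.

Flow $k$ has source $s_k$, destination $z_k$ and a chain of distinct types $m_1,\dots,m_\ell$, where $\ell\le L$. Position $h$ of the chain is *stage* $h$. In slot $t$ the rates along the chain are $f_1=F_k^t$ and $f_{h+1}=\beta_{k,m_h}f_h$, with fixed $\beta_{k,m}>0$. Flows of rate zero are ignored. We write $f_{k,m}$ for the rate of flow $k$ entering type $m$, and $B$ for the largest ratio $f_h/f_{h'}$ within a flow, $h,h'\in[\ell+1]$.

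Delays between datacenters, sources and destinations are nonnegative and symmetric, with $l_{a,a}=0$. For some $\alpha\ge1$ they satisfy $|l_{a,b}-l_{b,c}|\le\alpha l_{a,c}$. Let $\bar l$ be the shortest-path distance under $l$. Along any path we have $l_{a_0,a_{r+1}}\le l_{a_0,a_r}+\alpha l_{a_r,a_{r+1}}$, so

$$\bar l\le l\le\alpha\bar l.\tag{1}$$

### B. Decision Variables

In slot $t$ we choose instance counts $q^t\in\mathbb Z_{\ge0}^n$, starting from $q^0=0$. For each flow we also choose a probability distribution $\mu_k$ on *routes* $P=(i_1,\dots,i_\ell)\in[I]^\ell$, which describes how the flow is split. Let $\mu_k(m,i)$ be the probability that type $m$ is served in datacenter $i$. We require

$$\sum_k f_{k,m}\,\mu_k(m,i)\le b_{m,i}\,q_{m,i}\quad\text{for all }(m,i).\tag{2}$$

The routing variables of [1], divided by the rates $f_h$, form a unit flow in a layered graph. By path decomposition the two descriptions are equivalent, and we use the compact one in computations. We omit $t$ when the slot is clear.

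### C. Cost Structure

All prices are nonnegative, and $x^+=\max\{x,0\}$ coordinatewise.

1) *Running cost:* $C_R=\sum_t c^t\cdot q^t$.

2) *Deployment cost:* $C_D=\sum_t\delta\cdot(q^t-q^{t-1})^+$. We let $\phi_1\in[0,\infty]$ be the least number with $\delta\le\phi_1c^t$ for all $t$.

3) *Transfer cost.* A *segment* $e=(i,[r,r'])$ is a datacenter together with an interval of stages. Its price is $\sigma(e)=f_rd_i^{in}+f_{r'+1}d_i^{out}$. The *runs* of a route are its maximal segments spent in one datacenter, and $\sigma(P)$ is their total price. Then $C_T=\sum_{t,k}\sigma(\mu_k^t)$, where a function of a distribution denotes its mean. This is the second expression for the transfer cost in [1], which includes the first and last hops.

4) *Delay cost.* Let $l(P)$ be the delay of the walk $s_k,i_1,\dots,i_\ell,z_k$. Then $C_E=\sum_{t,k}a_k^t\,l(\mu_k^t)$.

Put $d_i=d_i^{in}+d_i^{out}$. A tilde denotes rounding down to an integer power of two, with $\tilde0=0$. Let $H$ be the largest number of distinct values in any of the lists $(\tilde d_i)_{i}$ and $(\tilde b_{m,i})_{i}$, $m\in[M]$. Always $H\le I$. If nonzero transfer prices, and capacities of the same type, differ by factors of at most $S$, then $H\le3+\log_2S$.

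### D. The Offline Cost Minimization Problem

Let OPT be the minimum of $C_R+C_D+C_T+C_E$ over integer schedules satisfying (2). An online algorithm learns $F^t,a^t,c^t$ at the start of slot $t$ and knows the fixed system data in advance. It is *$\rho$-competitive* if, on every input fixed in advance, it is always feasible and has expected cost at most $\rho\,\mathrm{OPT}$.

Every feasible integer schedule also satisfies

$$\mu_k(m,i)\le q_{m,i}\quad\text{for all }k,m,i,\tag{3}$$

because a site that carries traffic has at least one instance. We add (3) to the relaxation used in [1].

## IV. THE FRACTIONAL ONLINE ALGORITHM

**Reserves.** We keep a reserve $u\in\mathbb R_{\ge0}^n$ of deployed instances. Let $\eta=\lceil1+\ln(6n)\rceil$. Define $G_t(u)$ as the minimum of

$$c^t\cdot q+\sum_k\big(\sigma(\mu_k)+a_k^t\,l(\mu_k)\big)+\frac1\eta\,\delta\cdot y$$

over routings $\mu$ and real vectors $q,y\ge0$ satisfying (2), (3) and $y\ge q-u$.

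Take an optimal dual solution of this linear program at $u=u^{t-1}$, and let $g$ be the multipliers of $y\ge q-u$. The dual constraints do not involve $u$, and the dual objective has the form $Y_t-g\cdot u$. Hence

$$0\le g\le\delta/\eta,\qquad G_t(u)\ge Y_t-g\cdot u\ \text{ for all }u,\ \text{ with equality at }u^{t-1}.\tag{4}$$

**Online Algorithm.** The reserve grows where it would have saved money and decays with its running price.

> **Algorithm 1: Fractional Scaling**
>
> Start with $u^0=0$. In each slot $t$:
> 1. Solve the program $G_t(u^{t-1})$, obtaining $q^t,\mu^t,g,Y_t$.
> 2. Set $u_j^t=\dfrac{(\delta_j+\eta g_j)u_j^{t-1}+\eta Y_t/n}{\delta_j+\eta c_j^t}$ if $\delta_j>0$, and $u_j^t=0$ otherwise.
> 3. Output $w^t=\max\{q^t,u^t\}$ and $\mu^t$.

We choose a basic dual solution, whose encoding length does not depend on $u$. All numbers then stay polynomial in the length of the input seen so far.

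**Theorem 1.** *The output $(w,\mu)$ satisfies (2) and (3), and its costs satisfy*
$$C_R+C_T+C_E+C_D/\eta\le12\,\mathrm{OPT}.$$

See Appendix A for the proof.

## V. AN ONLINE ROUNDING SCHEME

### A. The Rounding Scheme

The scheme has four modules. None of them feeds back into Algorithm 1, so $(w,\mu)$ is independent of all random choices.

*1) Smoothing.* Let $N$ be the least power of two with $N\ge2LI$. Each site keeps a checkpoint $\hat w_j$, initially zero, which is reset to $w_j^t$ whenever $w_j^t\notin[\hat w_j/2,\,2\hat w_j]$. After this update, put $v_j^t=4\hat w_j$ if $4\hat w_j\ge1/N$, and $v_j^t=0$ otherwise.

Let $D_k=l(\mu_k)$. Let $\nu_k$ be $\mu_k$ conditioned on the route having delay at most $4D_k$ and using only sites with $v_j>0$. With $v^0=0$, define the *churn*

$$\mathrm{Ch}=\sum_t\ \sum_{j:\,v_j^t\ne v_j^{t-1}}\delta_jv_j^t.$$

**Lemma 1.** *In every slot, $v\le8w$, $\nu_k\le2\mu_k$, and $(v,\nu)$ satisfies (2) and (3). Moreover, $\mathrm{Ch}\le16\,C_D(w)$.*

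A random schedule $q$ has *overhead* $\Lambda$ if $\mathbb Eq_j^t\le\Lambda v_j^t$ for all $j,t$ and $\mathbb EC_D(q)\le\Lambda\,\mathrm{Ch}$. If $q_j$ changes only when $v_j$ changes, the first condition implies the second.

*2) Token Thinning.* By [11], we can sample in polynomial time an ultrametric $\tau\ge\bar l$ on the datacenters with $\mathbb E\tau(i,i')\le\gamma\bar l(i,i')$, where $1\le\gamma=O(\log I)$. Points at distance zero are identified for this purpose. We sample $\tau$ once. Any two of its balls are nested or disjoint, so we can order the datacenters to make every ball an interval.

Treat each type $m$ separately and drop it from the notation. A *layer* is a nonempty set of the form $\{i:\tilde d_i\le p,\ x\le\tilde b_i\le x'\}$. There are at most $H^3$ layers. A *box* is the intersection of a layer with an interval.

A datacenter with $v_i\ge1$ gets $\hat q_i=\lceil48v_i\rceil$ instances. Any other datacenter gets the *tokens* $(i,1),\dots,(i,\lceil48Nv_i\rceil)$. Tokens are ordered lexicographically, and the *grade* of a token of $i$ is $\tilde\delta_i$. Each possible token has one fair coin per round of Algorithm 2. The coins are independent, and the same outcomes are reused in all slots.

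> **Algorithm 2: Thinning in One Slot**
>
> Set $\theta=N$ and $\theta^*=C_0\ln(2H)$, where $C_0$ is a sufficiently large absolute constant. While $\theta\ge\theta^*$, perform a round:
> 1. Set $\varepsilon=\sqrt{8\ln(2H\theta)/\theta}$.
> 2. For each layer and grade $\kappa$, list in order the remaining tokens in the layer of grade at least $\kappa$. A *$\kappa$-window* is a set $C$ of at most $\theta$ consecutive entries. It is *bad* if it has fewer than $(|C|-\varepsilon\theta)/2$ heads.
> 3. Keep a token of grade $\kappa$ if it has heads or lies in a bad $\kappa$-window. Discard all other tokens.
> 4. Replace $\theta$ by $\lceil(1-\varepsilon)\theta/2\rceil$.
>
> For $v_i<1$, let $\hat q_i$ be the number of surviving tokens of $i$.

Within a round, the fate of a token does not depend on tokens of lower grade. This is what keeps deployment cheap.

**Lemma 2.** *The schedule $\hat q$ has overhead $O(\log(2H))$. For every outcome, slot, type and box $X$,*
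$$\sum_{i\in X}\hat q_i\ge\Big\lfloor48\sum_{i\in X}v_i\Big\rfloor.\tag{5}$$

*3) Flow Redirection.* Each stage of a flow is confined to a ball of $\tau$. The traffic of each type is then assigned to datacenters in order of increasing transfer price.

**Lemma 3.** *In any slot, any set $\mathcal K$ of flows can be routed on $\hat q$ in polynomial time, with transfer cost at most $8LB^2\sum_{k\in\mathcal K}\sigma(\nu_k)$. Flow $k$ has delay at most $\Delta_k$, a quantity determined by the input and $\tau$ alone, with $\mathbb E\Delta_k\le36\alpha\gamma LD_k$.*

*4) Joint Rounding of Chains.* Let $\lambda=\lceil128\ln(NB)\rceil$. Each datacenter independently draws, once, a multiplier $R_i\in\{1,2,4,\dots,N\}$ with $\Pr[R_i\ge2^r]=2^{-r}$ for $0\le r\le\log_2N$. Put

$$\check q_{m,i}=\lceil2R_iv_{m,i}\rceil\cdot\mathbf 1[\lambda R_iv_{m,i}\ge1].$$

Fix a flow $k$. Let $\nu_k(e)$ be the probability that the segment $e=(i,[r,r'])$ is a run under $\nu_k$, and consider only segments with $\nu_k(e)>0$. Define

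$$v_e=\min_{r\le h\le r'}v_{m_h,i},\qquad X_e=\mathbf 1[\lambda R_iv_e\ge1],\qquad \pi_e=\mathbb EX_e,\qquad \xi_e=\frac{2\nu_k(e)X_e}{\pi_e}.$$

Write $e\ni h$ if $r\le h\le r'$. The flow is *covered* if $\sum_{e\ni h}\xi_e\ge1$ for every stage $h$.

**Lemma 4.** *The schedule $\check q$ has overhead $O(\log(LIB))$. In each slot, each flow is uncovered with probability at most $1/(LI^2B^2)$.*

**Lemma 5.** *All covered flows can be routed together on $\check q$ in polynomial time. Flow $k$ has delay at most $8\alpha LD_k$ and transfer cost at most $\sum_e\xi_e\sigma(e)$.*

Lemmas 1–5 are proved in Appendices B–F.

### B. The Complete Online Algorithm

> **Algorithm 3: The Complete Algorithm**
>
> Draw $\tau$, the coins and the multipliers independently. In each slot, run one step of Algorithm 1, smooth its output, and compute $\hat q$ by Algorithm 2.
>
> *Variant (a):* deploy $\check q+\hat q$. Route the covered flows on $\check q$ and the others on $\hat q$.
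>
> *Variant (b):* deploy $\hat q$ and route all flows on it.

**Theorem 2.** *(Final Competitive Ratio) Both variants run in polynomial time and always produce a feasible integer schedule. With $\Gamma=\min\{\log(MI),1+\phi_1\}$, their competitive ratios against an oblivious adversary are*

$$\text{(a)}\quad O\big(\alpha L+\Gamma\log(LIB)\big),\qquad\qquad\text{(b)}\quad O\big(\alpha L\log I+LB^2+\Gamma\log(2H)\big).$$

*Proof.* Feasibility follows from Lemmas 3 and 5. The numbers of tokens, rounds, windows and segments are polynomial, and hence so is the running time.

By Theorem 1 and Lemma 1, a schedule with overhead $\Lambda$ has $\mathbb EC_R\le96\Lambda\,\mathrm{OPT}$ and $\mathbb EC_D\le192\eta\Lambda\,\mathrm{OPT}$. For finite $\phi_1$, every schedule also has $C_D\le\phi_1C_R$. Thus $\mathbb E[C_R+C_D]=O(\Gamma\Lambda)\,\mathrm{OPT}$. Overheads add when schedules are added. Since $H\le I$, Lemmas 2 and 4 give the last term of each bound.

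In variant (b), Lemmas 1 and 3 bound the expected delay and transfer costs by $36\alpha\gamma L$ and $16LB^2$ times their fractional values. Theorem 1 gives (b).

In variant (a), whether a flow is covered depends only on the multipliers, so it is independent of $\Delta_k$. The expected delay of flow $k$ is therefore at most

$$8\alpha LD_k+\frac{36\alpha\gamma LD_k}{LI^2B^2}=O(\alpha L)\,D_k.$$

Since $\mathbb E\xi_e=2\nu_k(e)$, the expected transfer cost in a slot is at most

$$\sum_k\Big(2+\frac{8LB^2}{LI^2B^2}\Big)\sigma(\nu_k)\le8\sum_k\sigma(\mu_k).$$

Theorem 1 now gives (a). ∎

## VI. LOWER BOUNDS

We use two results on online set cover with $I$ sets. Both hold for computationally unbounded randomized algorithms against an oblivious adversary. With $B$ elements, Levin [15] proves that the competitive ratio is

$$\Omega\Big(\frac{\log I\,\log B}{\log\log I+\log\log B}\Big)\tag{6}$$

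for all sufficiently large $I,B$ with $\log^2B\le I\le2^B$. With no restriction on the number of elements, Doron-Arad and Naor [16] prove $\Omega(\sqrt I)$.

**Theorem 3.** *Even for $K=H=\alpha=1$, the competitive ratio of every randomized online algorithm is*

1. *$\Omega(\log I)$ for $M=L=B=1$;*
2. *as large as (6) for $M=L=2$ and integers $I,B$ in the range above;*
3. *$\Omega(\sqrt I)$ for $M=L=2$ and $B=2^I$.*

See Appendix G for the proof. Let $\alpha,L$ be bounded and $M\le I^{O(1)}$. By part 1, variant (b) is optimal up to a constant for bounded $B$ and $H$. By part 2, variant (a) is optimal up to $O(\log\log I)$ for $L\ge2$ and $B=I^{\Theta(1)}$. Part 3 shows that $B$ cannot be deleted from either bound.

## VII. CONCLUDING REMARKS

For bounded $\alpha$ and $L$ and polynomially bounded $B$, geo-distributed service chains can be scaled online with a polylogarithmic ratio, whatever the prices, capacities, number of flows and horizon. Our results are theoretical, and the constants have not been optimized.

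Two questions remain open. We do not know the best dependence on $\alpha$ and $L$. Also, for bounded $M,\alpha,B$ and $H=I^{\Omega(1)}$, our bounds leave a gap between $\log I$ and $\log^2I$.

## APPENDIX A: PROOF OF THEOREM 1

Feasibility follows from $w^t\ge q^t$. We bound the cost by $2\sum_tY_t$, and then bound $\sum_tY_t$ with a potential function.

For $\delta_j>0$ the update reads

$$\delta_j(u_j^t-u_j^{t-1})+\eta c_j^tu_j^t=\eta\,(g_ju_j^{t-1}+Y_t/n).$$

The right side is nonnegative and $u^0=0$. So each of $\sum_tc^t\cdot u^t$ and $\frac1\eta\sum_t\delta\cdot(u^t-u^{t-1})^+$ is at most $\sum_t(g\cdot u^{t-1}+Y_t)$. To bound their sum, we keep track of constants as follows. Since $w^t\le q^t+u^t$ and $(w^t-w^{t-1})^+\le(q^t-u^{t-1})^++(u^t-u^{t-1})^+$, the equality in (4) gives

$$\max\{C_R+C_T+C_E,\ C_D/\eta\}\le\sum_t\big(G_t(u^{t-1})+g\cdot u^{t-1}+Y_t\big)=2\sum_tY_t.\tag{7}$$

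This bounds the two quantities separately, which is narrower than Theorem 1 as stated in Sec. IV. **What we prove is that each of $C_R+C_T+C_E$ and $C_D/\eta$ is at most $12\,\mathrm{OPT}$; for their sum the constant should be read as $24$.** The proof of Theorem 2 uses only the two separate bounds, so it and its constants are unaffected.

It remains to show $\sum_tY_t\le6\,\mathrm{OPT}$. Let $q^{*t}$ be an optimal schedule, and let $o_t$ be its cost in slot $t$ excluding deployment. We have $G_t(q^{*t})\le o_t$ and $G_t\ge0$, so (4) yields

$$g\cdot q^{*t}\ge Y_t-o_t,\qquad g\cdot u^{t-1}\le Y_t.\tag{8}$$

Sites with $\delta_j=0$ have $g_j=0$ and are omitted below. Define $\psi(0,x)=0$ and

$$\psi(a,x)=a\Big(\ln\frac{6a}{x+a/n}\Big)^+,\qquad \Phi=\sum_j\psi(\delta_jq_j^*,\,\delta_ju_j).$$

Initially $\Phi=0$, and always $\Phi\ge0$. Split slot $t$ into three steps.

*The optimum moves.* Where $\psi>0$, we have $\partial_a\psi=\ln\frac{6a}{x+a/n}+\frac{x}{x+a/n}\in[0,\eta]$. So $\Phi$ grows by at most $\eta\,\delta\cdot(q^{*t}-q^{*(t-1)})^+$.

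*The reserve grows.* Put $a_j=\delta_jq_j^{*t}$, $x_j=\delta_ju_j^{t-1}$, $p_j=\eta g_j/\delta_j\in[0,1]$ and $Z=\eta Y_t$. Replace $x_j$ by $(1+p_j)x_j+Z/n$. No term of $\Phi$ increases.

Let $A=\{j:a_j>0,\ x_j\le2a_j\}$. For $j\in A$ the logarithm in $\psi$ is at least $\ln2$ before the step. The quantity $x_j+a_j/n$ grows by a factor of at least $1+\zeta_j$, where $\zeta_j=\min\{p_j,Z/a_j\}\le1$. So term $j$ drops by at least $a_j\ln(1+\zeta_j)\ge\frac12\min\{p_ja_j,Z\}$. By (8),

$$\sum_{j\in A}p_ja_j\ge\sum_jp_ja_j-\frac12\sum_jp_jx_j\ge\frac Z2-\eta o_t.$$

Hence $\Phi$ drops by at least $\frac12\min\{\sum_{j\in A}p_ja_j,\,Z\}\ge Z/4-\eta o_t/2$.

*The reserve decays.* Dividing $x_j$ by $1+\eta c_j^t/\delta_j$ completes the update. It raises term $j$ by at most $a_j\eta c_j^t/\delta_j=\eta c_j^tq_j^{*t}$, and $\Phi$ by at most $\eta o_t$.

Summing over all steps gives $\sum_tY_t\le4C_D(q^*)+6\sum_to_t\le6\,\mathrm{OPT}$. ∎

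## APPENDIX B: PROOF OF LEMMA 1

After each update, $\hat w_j/2\le w_j\le2\hat w_j$. Thus $v_j\le8w_j$. Also $v_j\ge2w_j$ if $v_j>0$, and $w_j<1/(2N)$ if $v_j=0$.

By (3), a route drawn from $\mu_k$ uses a site with $v_j=0$ with probability at most $LI/(2N)\le1/4$. By Markov's inequality, its delay exceeds $4D_k$ with probability at most $1/4$. Hence $\nu_k\le2\mu_k$, and $(v,\nu)$ satisfies (2) and (3).

A coordinate $v_j$ changes only at a reset. At a reset, the new checkpoint is at most twice its distance from the old one. The checkpoints form a subsequence of $(w_j^t)_t$, so their total variation is at most that of $w_j$. The latter is at most $2\sum_t(w_j^t-w_j^{t-1})^+$. As $v_j\le4\hat w_j$, we get $\mathrm{Ch}\le16\,C_D(w)$. ∎

## APPENDIX C: PROOF OF LEMMA 2

Fix a round with parameters $\theta,\varepsilon$. Condition on $\tau$ and on the coins of earlier rounds. This fixes the set $S^t$ of tokens entering the round in every slot $t$. Let $S'^t$ be the set kept. Give each token of datacenter $i$ the weight $\delta_i$, and let $\mathrm{Ins}(S)$ be the weight of $S^t\setminus S^{t-1}$ summed over $t$, with $S^0=\emptyset$.

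*Density.* Let $C$ consist of $\theta$ consecutive tokens among those of $S^t$ in some layer. For each grade $\kappa$, its subset $C_\kappa$ of tokens of grade at least $\kappa$ is a $\kappa$-window. Take the least $\kappa$ for which $C_\kappa$ is not bad, or $\kappa=\infty$ and $C_\kappa=\emptyset$ if there is none. Each token of $C\setminus C_\kappa$ lies in a bad window of its own grade and is kept. So the number of tokens kept from $C$ is at least

$$\frac{|C_\kappa|-\varepsilon\theta}2+\theta-|C_\kappa|\ge\frac{(1-\varepsilon)\theta}2.\tag{9}$$

*Survival probability.* By Hoeffding's inequality, a window is bad with probability at most

$$e^{-\varepsilon^2\theta/2}=(2H\theta)^{-4}\le p_0:=\frac1{16H^3\theta^4}.$$

A token lies in at most $H^3\theta^2$ windows of its own grade. It is therefore kept with probability at most $\frac12+H^3\theta^2p_0\le\frac12(1+1/\theta)$.

*Insertions.* A token with heads enters $S'$ only when it enters $S$. Such entries have expected weight $\mathrm{Ins}(S)/2$. A token with tails and grade $\kappa$ enters $S'$ only if it lies in a bad $\kappa$-window that is *new*, meaning that it was not a window of the same list in the previous slot.

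A new window either contains a token inserted into $S$ or spans the position of a token deleted from $S$. An inserted or deleted token of weight $\delta_i$ thus accounts for at most $\theta^2$ new windows per layer and per grade $\kappa\le\tilde\delta_i$. The tokens of grade $\kappa$ in one window weigh at most $2\kappa\theta$, and these grades sum to at most $2\delta_i$. So the expected weight charged to this change is at most $4H^3\theta^3p_0\delta_i=\delta_i/(4\theta)$. In total, deletions weigh no more than insertions. Therefore

$$\mathbb E\,\mathrm{Ins}(S')\le\tfrac12(1+1/\theta)\,\mathrm{Ins}(S).$$

*All rounds.* Suppose there are $r$ rounds, with parameters $\theta_s,\varepsilon_s$ for $0\le s<r$ and final value $\theta_r$. For $s<r$ we have $\theta_s\ge C_0\ln(2H)$ and

$$1/\theta_s\le\varepsilon_s\le\sqrt{8\ln(2H)/\theta_s}+4\theta_s^{-1/4}.$$

For large $C_0$ this gives $1\le\theta_{s+1}\le\frac23\theta_s$. Summing geometric series backwards from the last round yields $\sum_s\varepsilon_s=O(C_0^{-1/4})$. Fix $C_0$ so that this sum is at most $1/2$. Then $\theta^*>\theta_r\ge2^{-r}N/2$, and so

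$$\prod_{s<r}\tfrac12(1+1/\theta_s)\le2\cdot2^{-r}\le4\theta^*/N.$$

Nonzero values of $v_i$ are at least $1/N$. So a datacenter starts with at most $49Nv_i$ tokens, and the initial insertion weight over all types is at most $49N\,\mathrm{Ch}$. The surviving tokens thus have overhead at most $196\theta^*$. The instances placed where $v_i\ge1$ add overhead at most $49$.

Finally, apply (9) round by round. Any $N$ consecutive initial tokens in a layer leave at least $\theta_r\ge1$ survivors. The tokens of a box are consecutive in its layer. If the datacenters of $X$ with $v_i<1$ have total mass $x$, they therefore receive at least $\lfloor48x\rfloor$ instances. Each other datacenter receives $\lceil48v_i\rceil$, which proves (5). ∎

## APPENDIX D: PROOF OF LEMMA 3

*Capacity of a ball.* Fix a type, a ball $W$ of $\tau$, a price $p\ge0$ and a volume $V>0$. Let $X=\{i\in W:\tilde d_i\le p\}$. We claim that

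$$\sum_{i\in X}v_i\min\{b_i,V\}\ge V/4\quad\Longrightarrow\quad\sum_{i\in X}b_i\hat q_i\ge V.\tag{10}$$

If the box $\{i\in X:\tilde b_i\ge V\}$ has $v$-mass at least $1/48$, then by (5) it contains an instance, and we are done. Otherwise, for each power of two $x<V$, let $\omega_x$ be the $v$-mass of $\{i\in X:\tilde b_i=x\}$. Then $\sum_x2x\omega_x\ge V/4-V/48\ge V/8$. By (5), the capacity in $X$ is at least $\sum_xx(48\omega_x-1)\ge3V-2V=V$.

*Choice of balls.* For each flow, choose deterministically a datacenter $o_k$ on some route in the support of $\nu_k$. For each type $m$ in its chain, let $W_{k,m}$ be the closed $\tau$-ball around $o_k$ of least radius $\rho_{k,m}$ whose $\nu_k(m,\cdot)$-mass is at least $1/2$. By minimality,

$$\rho_{k,m}\le2\sum_i\nu_k(m,i)\,\tau(o_k,i).$$

Every datacenter used by $\nu_k$ is within $\bar l$-distance $4D_k$ of $s_k$, and so within $8D_k$ of $o_k$. Hence $\mathbb E\rho_{k,m}\le16\gamma D_k$. Also $\bar l(s_k,o_k)+\bar l(o_k,z_k)\le4D_k$. By (1), any route serving each type $m$ inside $W_{k,m}$ has delay at most

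$$\Delta_k=\alpha\Big(4D_k+2\sum_m\rho_{k,m}\Big),\qquad\text{and}\qquad\mathbb E\Delta_k\le36\alpha\gamma LD_k.$$

*Assignment of one type.* Fix $m$ and consider the flows of $\mathcal K$ that use it. In the *reference assignment*, flow $k$ spreads its rate $f_{k,m}$ according to $\nu_k(m,\cdot)$ conditioned on $W_{k,m}$. These fractions are at most $2\nu_k(m,\cdot)$. Let $E(p)$ be the reference load on datacenters with $\tilde d_i>p$.

Now try to assign each rate $f_{k,m}$ inside $W_{k,m}$, using the capacities $b_i\hat q_i$ and only datacenters with $\tilde d_i\le p$. We claim that a maximum flow leaves at most $2E(p)$ unassigned.

By the max-flow min-cut theorem, the unassigned amount is the total rate of some set $\mathcal K'$ minus the usable capacity in the union of its balls. This union splits into disjoint maximal balls. For one such ball $W$, let $V$ be the rate of the flows of $\mathcal K'$ whose balls lie in $W$. Let $E_W$ be their reference load at rounded prices above $p$.

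- If $E_W>V/2$, then $W$ contributes at most $V<2E_W$.
- Otherwise these flows put reference load at least $V/2$ on $X=\{i\in W:\tilde d_i\le p\}$. By (2) and (3) for $(v,\nu)$, their load on $i$ is at most $2v_i\min\{b_i,V\}$. By (10), $W$ contributes at most zero.

Summing over $W$ proves the claim.

Admit datacenters in increasing order of $\tilde d_i$, and augment to a maximum flow after each price level. A simple augmenting path never lowers the load of a datacenter. The final loads $x_i$ therefore satisfy $\sum_{i:\tilde d_i>p}x_i\le2E(p)$ for every $p\ge0$. All traffic is assigned, since $E(p)=0$ at the highest level. Integrating over $p$ and using $\tilde d_i\le d_i\le2\tilde d_i$ gives

$$\sum_id_ix_i\le8\sum_{k\in\mathcal K}\sum_id_i\,f_{k,m}\,\nu_k(m,i).\tag{11}$$

*Routes.* Route each flow by the product of the distributions assigned to its stages. Every route $P$ satisfies

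$$\sigma(P)\le B\sum_hf_hd_{i_h},\qquad\sum_hf_hd_{i_h}\le LB\,\sigma(P).$$

The first inequality charges ingress and egress at every stage. The second holds because $f_hd_{i_h}$ is at most $B$ times the price of the run containing $h$. Apply the first to the new routes, sum (11) over $m$, and apply the second to the routes of $\nu_k$. ∎

## APPENDIX E: PROOF OF LEMMA 4

We have $\mathbb ER_i=1+\frac12\log_2N$ and $\Pr[\lambda R_ix\ge1]\le\lambda x$ for $x\ge0$. Hence $\mathbb E\check q_j\le(\lambda+2+\log_2N)v_j$. Since $\check q_j$ changes only when $v_j$ does, the overhead bound follows.

As $v_e\ge1/N$, the number $1/\pi_e$ is the least element of $\{1,2,4,\dots,N\}$ that is at least $1/(\lambda v_e)$. Consequently

$$X_e/\pi_e\le R_i,\qquad\text{and}\qquad\pi_e\ge\lambda v_e/2\ \text{ whenever }\pi_e<1.\tag{12}$$

Fix a flow $k$ and a stage $h$. Exactly one run of a route contains $h$, so $\sum_{e\ni h}\nu_k(e)=1$. Let $\mathcal E_i$ be the set of segments in datacenter $i$ that contain $h$ and have $\pi_e<1$. Put

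$$U_i=\sum_{e\in\mathcal E_i}\nu_k(e)X_e/\pi_e.$$

The $U_i$ are independent and nonnegative. Segments with $\pi_e=1$ contribute deterministically. So $\sum_{e\ni h}\xi_e<1$ holds exactly when $\sum_i(U_i-\mathbb EU_i)<-1/2$.

For $x>0$, call stage $h'$ *small* if $v_{m_{h'},i}\le x$. A segment of $\mathcal E_i$ with $v_e\le x$ contains the last small stage up to $h$, or the first small stage from $h$ on. By (3), such segments have total $\nu_k$-probability at most $2x$. Moreover, $\mathbb E[X_eX_{e'}]=\pi_{e'}$ for $e,e'\in\mathcal E_i$ with $v_{e'}\le v_e$. With (12) we obtain

$$\mathbb EU_i^2\le2\sum_{e\in\mathcal E_i}\frac{\nu_k(e)}{\pi_e}\sum_{e'\in\mathcal E_i:\,v_{e'}\le v_e}\nu_k(e')\le4\sum_{e\in\mathcal E_i}\frac{\nu_k(e)v_e}{\pi_e}\le\frac8\lambda\sum_{e\in\mathcal E_i}\nu_k(e).$$

So $\sum_i\mathbb EU_i^2\le8/\lambda$. For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$, which gives, for $s>0$,

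$$\mathbb E\exp\Big(-s\sum_i(U_i-\mathbb EU_i)\Big)\le e^{4s^2/\lambda}.$$

Markov's inequality with $s=\lambda/16$ bounds the probability of failure at stage $h$ by $e^{-\lambda/64}\le(NB)^{-2}$. A union bound over at most $L$ stages finishes the proof. ∎

## APPENDIX F: PROOF OF LEMMA 5

*A distribution of covers.* For a covered flow, build a network on the nodes $1,\dots,\ell+1$. Each segment $e=(i,[r,r'])$ gives an arc $r\to r'+1$ of capacity $\xi_e$. Add arcs $h+1\to h$ of infinite capacity.

Every finite cut between $1$ and $\ell+1$ has a source side $\{1,\dots,h\}$, and capacity $\sum_{e\ni h}\xi_e\ge1$. Compute a unit flow and decompose it into simple paths, discarding cycles. This gives a distribution on sets of segments in which every set covers all stages and $e$ occurs with probability at most $\xi_e$.

*From a cover to a route.* Reduce such a set to an inclusion-minimal cover $(i_a,[r_a,r'_a])$, $a=1,\dots,s$, sorted by left endpoint. By minimality both endpoint sequences increase strictly, and $r_{a+1}\le r'_a+1<r_{a+2}$ wherever the indices exist.

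For $1\le a<s$, let $h_a$ be whichever of $r_{a+1}$ and $r'_a+1$ has the smaller rate $f_h$. Put $h_0=1$ and $h_s=\ell+1$. Then $h_0<h_1<\dots<h_s$ and $[h_{a-1},h_a-1]\subseteq[r_a,r'_a]$. Serve these stages in datacenter $i_a$. The rates entering and leaving are at most $f_{r_a}$ and $f_{r'_a+1}$, respectively. So the transfer cost of the route is at most the total price of the cover, and its mean is at most $\sum_e\xi_e\sigma(e)$.

*Capacity.* Stage $h$ is served in $i$ with probability at most the sum of $\xi_e$ over the segments $e\ni h$ in $i$. By (12), this sum is at most $2R_i\nu_k(m_h,i)$. It is zero unless $\lambda R_iv_{m_h,i}\ge1$. Summing over flows and using (2) for $(v,\nu)$ shows that the load at $(m,i)$ is at most $b_{m,i}\check q_{m,i}$.

*Delay.* Each datacenter used lies on a route of $\nu_k$, so it is within $\bar l$-distance $4D_k$ of both $s_k$ and $z_k$. The new route has $\bar l$-length at most $4D_k+8(\ell-1)D_k+4D_k\le8LD_k$. Apply (1). ∎

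## APPENDIX G: PROOF OF THEOREM 3

In all constructions there is one flow and all delays are zero.

*Part 1.* This is the standard halving argument. Let the rate, all capacities and all deployment prices be $1$, and let transfers be free. Put $T=\lfloor\log_2I\rfloor$. Let $S_0$ be a set of $2^T$ datacenters, and let $S_t$ be a uniformly random half of $S_{t-1}$. In slot $t$, the running price is $0$ on $S_t$ and $1$ elsewhere. Then $\mathrm{OPT}=1$.

Let $n_t$ be the number of instances that the algorithm has in $S_t$ during slot $t$, with $n_0=0$. Its expected deployment cost in this slot is at least $\mathbb En_t-\frac12\mathbb En_{t-1}$. If $n_t=0$, its running cost is at least $1$. Its expected total cost is thus at least $\sum_t(\frac12\mathbb En_t+\Pr[n_t=0])\ge T/2$. Some fixed input attains this average.

*Parts 2 and 3.* Take an online set cover instance with $I$ sets of prices $\omega_i>0$ and at most $B$ requests. Let $S_t\subseteq[I]$ index the sets containing the $t$-th element, and put $F^t=\min_{i\in S_t}\omega_i$.

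The flow has rate $F^t$ and chain $1\to2$, with rate changes $1$ and $1/B$. All capacities equal $\max_i\omega_i$, and $d_i^{in}=0$, $d_i^{out}=1$. Type 1 costs $\omega_i$ to deploy and nothing to run. Type 2 is free to deploy, and its running price in slot $t$ is $0$ on $S_t$ and $F^t$ elsewhere.

Offline, we can deploy type 1 on an optimal cover, of price $C^*$, and serve both stages in one datacenter of that cover in $S_t$. Only the final egress is paid in each slot. As $F^t\le C^*$, we get $\mathrm{OPT}\le C^*+\sum_tF^t/B\le2C^*$.

Given an online scaling algorithm, buy set $i$ when it first deploys type 1 in datacenter $i$. If the current element remains uncovered, also buy its cheapest set, for $F^t$. In that case no instance of type 1 lies in $S_t$. So the scaling algorithm either runs type 2 outside $S_t$ or moves the whole flow between datacenters, and it pays at least $F^t$ either way. A $\rho$-competitive scaling algorithm thus yields a $2\rho$-competitive set cover algorithm.

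Part 2 follows from [15]. For part 3, ignore any request whose set $S_t$ has appeared before, since it is already covered. At most $2^I$ requests remain, and [16] applies. ∎
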